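# Approximate General Transportability – Bidirected Distances Determine How Many Domains Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of general transportability decides whether a causal effect in a target domain is uniquely determined by observations and experiments from other domains (Lee, Correa, and Bareinboim 2020). Its answer is negative whenever the effect depends on confounded mechanisms that have never been studied in the target's combination. In this paper, we determine how many domains must be studied before such an effect can be predicted to accuracy $\epsilon$ in a new domain drawn from the same population. The answer is tight up to logarithmic factors for every causal diagram, conditional query, and assignment of experiments to domains, with no restriction on the unobserved confounders. It is governed by distances along bidirected edges, which play no role in exact identification. For instance, two mechanisms with $M$ versions each, at bidirected distance $d$, require $\tilde\Theta(\min\{M\epsilon^{-2/d},M^2\})$ domains. We further prove that selection diagrams discard information that is essential for this task. For $m$ confounded mechanisms and a small fixed $\epsilon$, $\tilde O(M)$ domains suffice, whereas every method based on the selection diagram needs $\Omega(M^m)$. Finally, the same graphical quantity gives the optimal number of prediction errors on an arbitrary sequence of domains.

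## 1 Introduction

The populations that scientists study are often assembled from a limited stock of mechanisms. Two hospitals may use the same formulation of a drug under different care protocols, and two field stations may plant the same cultivar in different soils. The population in which a decision must be made is typically a combination that nobody has studied. An agent deployed in a new arrangement of familiar parts is in the same position.

How many domains must be studied before a causal effect can be predicted in the next one? Without unobserved confounding, each mechanism can be learned separately, and it is enough to meet each of its versions once. With confounding, mechanisms are measured in groups, and it may seem that every combination within a group needs a study of its own.

Structural causal models (SCMs) (Pearl 2000) allow this question to be made precise. Complete solutions to the identification problem (Tian and Pearl 2002; Shpitser and Pearl 2006) were extended to heterogeneous domains by the theory of transportability (Pearl and Bareinboim 2011; Bareinboim and Pearl 2014). Lee, Correa, and Bareinboim (2020) settled the general case, *g-transportability*, which allows conditional queries, many domains, and arbitrary experiments. Their criterion supports the pessimistic view: each relevant group of confounded mechanisms must be measured in a domain that agrees with the target on the entire group.

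This leaves three issues open: 1. (accuracy) an effect that is not uniquely determined may still be predictable with small error; 2. (relations among sources) Lee et al. define discrepancies between every pair of domains, but their selection diagram retains only those involving the target; and 3. (quantity) the criterion does not say how the attainable error falls as studies accumulate. Appendix A.1 discusses related work on these issues.

We address the three together. Our contributions are as follows: (1) We introduce a graphical quantity, the *capacity* of a C-component, and prove that it determines the minimax risk of approximate transport up to logarithmic factors. (2) We prove that methods which see only the selection diagram need as many domains for approximate transport as for exact transport, up to a constant factor. (3) We give an algorithm that attains the optimal rate, both for random domains and for arbitrary sequences of domains.

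### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram over $\mathbf V$. Each $V\in\mathbf V$ has a finite state space $\mathfrak X_V$ with at least two values. The sets $Pa(\cdot)$ and $An(\cdot)$ include their arguments, and $\mathbf{pa}_V$ denotes the values of the parents of $V$. We write $[M]=\{1,\dots,M\}$.

A *sink* of $\mathbf T\subseteq\mathbf V$ is a member of $\mathbf T$ with no child in $\mathbf T$. We call $\mathbf T$ *connected* if the bidirected edges of the induced graph $\mathcal G[\mathbf T]$ connect it. The maximal connected subsets of $\mathbf T$ are its *C-components*. For connected $\mathbf C$, let $d_{\mathbf C}(V,V')$ be the length of a shortest bidirected path from $V$ to $V'$ inside $\mathbf C$.

An SCM for $\mathcal G$ has independent unobserved confounders $U_e$, one for each bidirected clique $e$ with at least two vertices. Their state spaces and laws are arbitrary. After integrating out private noise, the mechanism of $V$ is a kernel $K_V(v\mid\mathbf{pa}_V,\mathbf U_V)$, where $\mathbf U_V=(U_e)_{e\ni V}$. Our lower bounds use only finite confounders with two children, so the results also hold under that narrower convention.

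The *c-factor* of $\mathbf T$ is
$$Q[\mathbf T](\mathbf v)=P_{\mathbf v\setminus\mathbf t}(\mathbf t)=\mathbb E\prod_{V\in\mathbf T}K_V(v\mid\mathbf{pa}_V,\mathbf U_V),\qquad Q[\emptyset]=1. \tag{1}$$
The following standard facts follow from Eq. (1) (Tian and Pearl 2002).

- **(Q1)** $Q[\mathbf T]$ depends only on $Pa(\mathbf T)$, and $Q[\mathbf T](\mathbf v)\ge P(\mathbf v)$.
- **(Q2)** If $R$ is a sink of $\mathbf T$, then $\sum_rQ[\mathbf T]=Q[\mathbf T\setminus\{R\}]$.
- **(Q3)** $Q[\mathbf T]$ is the product of the c-factors of the C-components of $\mathbf T$.
- **(Q4)** Let $\mathbf T_j=\{T_1,\dots,T_j\}$ be the initial segments of a topological order of $\mathbf T$. If $Q[\mathbf T]>0$, each C-component $\mathbf C$ of $\mathbf T$ satisfies $Q[\mathbf C]=\prod_{T_j\in\mathbf C}Q[\mathbf T_j]/Q[\mathbf T_{j-1}]$.

## 2 Towards Approximate Transportability

In this section, we formalize the problem and identify the c-factors that have to be learned.

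**Definition 1 (Family of Domains).** Let $\mathbf M=(M_V)_{V\in\mathbf V}$ be positive integers. A *family* is an SCM for $\mathcal G$ in which each kernel $K_V$ has an additional argument $s_V\in[M_V]$, its *version*. A *profile* $\mathbf s=(s_V)_V$ selects a domain, with distributions $P^{\mathbf s}_{\mathbf z}$ and c-factors $Q^{\mathbf s}[\cdot]$.

No relation between two versions of a mechanism is assumed. Domains with profiles $\mathbf s^a$ and $\mathbf s^b$ have the discrepancy set $\Delta^{a,b}=\{V:s^a_V\ne s^b_V\}$. Conversely, sharing a mechanism is transitive, so the pairwise discrepancies determine the profiles up to the names of the versions.

Lee et al. also allow a version to change the law of $\mathbf U_V$. Definition 1 covers this: replace $U_e$ by independent copies, one for each law, and let each child read the copy that its version prescribes.

We fix $0<\eta<1/|\mathfrak X_{\mathbf V}|$ and require $P^{\mathbf s}(\mathbf v)\ge\eta$ for every profile that can occur. **Throughout, constants depend only on $\mathcal G$, the observed state spaces, and $\eta$.** They never depend on $\mathbf M$, the accuracy, or the number of domains.

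**Definition 2 (Transport Risk).** Let $\mathbb Z=\{\mathbb Z^i\}_{i=1}^n$ assign a possibly empty collection of intervention sets to each of the domains $\pi^1,\dots,\pi^n$, with target $\pi^*=\pi^1$. A family and a law $\mu$ on profiles are fixed, and $\mathbf s^1,\dots,\mathbf s^n$ are drawn independently from $\mu$. An estimator receives the profiles and the distributions $\{P^i_{\mathbf z}:\mathbf z\in\mathfrak X_{\mathbf Z},\ \mathbf Z\in\mathbb Z^i\}$, and outputs $\hat q$. For disjoint $\mathbf X,\mathbf Y,\mathbf W$, the *transport risk* of the query $P^*_{\mathbf x}(\mathbf y|\mathbf w)$ is
$$\mathcal R(\epsilon)=\inf_{\hat q}\ \sup_{\text{family},\,\mu}\ \Pr\big(|\hat q-P^*_{\mathbf x}(\mathbf y|\mathbf w)|>\epsilon\big).$$
The risk $\mathcal R^{\rm sel}(\epsilon)$ is defined likewise for estimators that receive the sets $\Delta^{*,i}$ in place of the profiles. This is the input of the g-transportability problem.

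Let $\mathbf D=An(\mathbf Y\cup\mathbf W)_{\mathcal G\setminus\mathbf X}$.

**Definition 3 (Relevant Component).** A C-component $\mathbf C$ of $\mathbf D$ is *relevant* if, after adding to $\mathcal G[\mathbf D]$ a vertex $S$ with arrows into all of $\mathbf C$, the vertex $S$ is d-connected to $\mathbf Y$ given $\mathbf W$.

**Definition 4 (Revealing Domain).** A *hedge* for $\mathbf C$ is a connected set $\mathbf F\supsetneq\mathbf C$ whose sinks all lie in $\mathbf C$. An experiment on $\mathbf Z$ *reveals* $\mathbf C$ if $\mathbf V\setminus\mathbf Z$ contains $\mathbf C$ and contains no hedge for $\mathbf C$. A domain reveals $\mathbf C$ if one of its experiments does. We write $n_{\mathbf C}$ for the number of source domains that reveal $\mathbf C$.

A relevant component is *settled* if the target reveals it, or if a source reveals it and $M_V=1$ for all $V\in\mathbf C$. Otherwise it is *open*. The next lemma collects known reductions (Tian and Pearl 2002; Tian 2004).

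**Lemma 1.** *(a) In every domain,*
$$P_{\mathbf x}(\mathbf y|\mathbf w)=\frac{\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}\prod_{\mathbf C\text{ relevant}}Q[\mathbf C]}{\sum_{\mathbf d\setminus\mathbf w}\prod_{\mathbf C\text{ relevant}}Q[\mathbf C]}. \tag{2}$$
*(b) If $\mathbf Z$ reveals $\mathbf C$, then $Q[\mathbf C]$ is obtained from $\{P_{\mathbf z}\}$ by a fixed formula made of sums, products, and quotients.*

*Proof.* (a) By (Q2) and (Q3), Eq. (2) holds with products over all C-components of $\mathbf D$. For an irrelevant $\mathbf C$, let $S$ switch its mechanisms to independent uniform draws. By d-separation, the query is unchanged. The switch makes $Q[\mathbf C]$ constant and leaves the other factors as they were. Repeat this for each irrelevant component.

(b) Start from $\mathbf T=\mathbf V\setminus\mathbf Z$. Remove any sink outside $\mathbf C$ by (Q2), and pass to the C-component containing $\mathbf C$ by (Q4). When neither step makes progress, $\mathbf T$ is $\mathbf C$ or a hedge for $\mathbf C$, and the latter is excluded. □

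For example, let $\mathcal G_d$ be the chain
$$X\to V_0\to V_1\to\cdots\to V_d=Y,\qquad V_{j-1}\leftrightarrow V_j\ \ (1\le j\le d),\qquad X\leftrightarrow Y.$$
Suppose that $V_0$ has $M$ versions (drug formulations), $Y$ has $M$ versions (care protocols), and the other mechanisms are invariant. For $P^*_x(y)$, the only relevant component is $\{V_0,\dots,V_d\}$. A trial on $X$ reveals it, while an observational study does not. The effect is g-transportable only if some trial used both the target's formulation and its protocol. For uniform $\mu$, this takes about $M^2$ trials, whatever the value of $d$.

## 3 A Graphical Criterion for the Number of Domains

We now define the quantity that replaces $M^2$ when a small error is tolerated.

**Definition 5 (Capacity).** For connected $\mathbf C$ and $0<\epsilon\le1$, the *capacity* of $\mathbf C$ is
$$\Gamma_{\mathbf C}(\epsilon)=\max_{H\in\mathbf C}\ \max\Big\{\prod_{V\in\mathbf C}r_V\ :\ 1\le r_V\le M_V,\ \ \prod_{V\in\mathbf C}r_V^{\,d_{\mathbf C}(H,V)}\le\epsilon^{-2}\Big\},$$
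where the $r_V$ are real. We call $H$ the *hub*.

Intuitively, an effect can vary freely across combinations of versions only if some mechanism can respond to the whole combination. Confounders can inform the hub which of $r$ versions another mechanism has. However, the signal shrinks by a factor $\sqrt r$ on each bidirected edge, and it has to stay above $\epsilon$.

**Lemma 2.** *With $k$ ranging over the positive integers and $t_+=\max\{t,0\}$,*
$$\Gamma_{\mathbf C}(\epsilon)=\max_{H\in\mathbf C}\ \inf_{k}\ \epsilon^{-2/k}\prod_{V\in\mathbf C}M_V^{(1-d_{\mathbf C}(H,V)/k)_+}. \tag{3}$$
*In particular, $\Gamma_{\mathbf C}(\epsilon)\le\epsilon^{-2}\max_{V\in\mathbf C}M_V$, and $\Gamma_{\mathbf C}(\epsilon/\lambda)\le\lambda^2\Gamma_{\mathbf C}(\epsilon)$ for $\lambda\ge1$.*

*Proof.* Fix $H$ and write $d_V=d_{\mathbf C}(H,V)$. For feasible $(r_V)$,
$$\prod_V r_V=\Big(\prod_V r_V^{d_V}\Big)^{1/k}\prod_V r_V^{1-d_V/k}\le\epsilon^{-2/k}\prod_V M_V^{(1-d_V/k)_+}.$$
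If the choice $r_V=M_V$ is feasible, equality is approached as $k\to\infty$. Otherwise, take the least $k$ with $\prod_{d_V\le k}M_V^{d_V}>\epsilon^{-2}$. Set $r_V=M_V$ when $d_V<k$ and $r_V=1$ when $d_V>k$, and choose the remaining $r_V$ to make the constraint tight. Then equality holds. □

Let $\bar M=\max_VM_V$. Our main result combines Thm. 2 below with Thm. 5 in Sec. 4.

**Theorem 1.** *There are positive constants $c,c',b,\epsilon_0$ such that, for every query, every $\mathbf M$, every $\mathbb Z$, and every $0<\epsilon\le\epsilon_0$,*
$$c\,\rho\ \le\ \mathcal R(\epsilon)\ \le\ c'\rho\,\log^b(\bar M/\epsilon),\qquad\text{where}\quad\rho=\max_{\mathbf C\text{ open}}\ \min\Big\{1,\frac{\Gamma_{\mathbf C}(\epsilon)}{n_{\mathbf C}}\Big\}.$$
*Here $\rho=1$ if an open component has $n_{\mathbf C}=0$, and $\rho=0$ if no component is open.*

Thus each open component needs about $\Gamma_{\mathbf C}(\epsilon)$ revealing sources, and no number of other sources can replace them. Table 1 lists some capacities.

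| Bidirected structure of $\mathbf C$ | $\Gamma_{\mathbf C}(\epsilon)$ | Exact transport |
|---|---|---|
| One vertex | $M$ | $M$ |
| $m$ varying vertices, one adjacent to all the others | $\min\{M\epsilon^{-2},M^m\}$ | $M^m$ |
| A path of four varying vertices | $\min\{M\epsilon^{-2},M^2\epsilon^{-1},M^4\}$ | $M^4$ |
| Two varying vertices at distance $d$, all others invariant | $\min\{M\epsilon^{-2/d},M^2\}$ | $M^2$ |

*Table 1: Numbers of revealing sources needed when each varying mechanism has $M$ versions.*

For the last row, a hub at either varying vertex attains the stated value. No hub does better, since the triangle inequality forces the smaller of the two $r_V$ to be at most $\epsilon^{-2/d}$. This row covers $\mathcal G_d$. Adding the edge $V_0\leftrightarrow Y$ to $\mathcal G_d$ changes neither the C-components nor the g-transportability of $P^*_x(y)$ under any specification. Yet it changes the exponent of $1/\epsilon$ from $2/d$ to $2$.

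### 3.1 A Lower Bound for All Estimators

Both sides of Thm. 1 rest on viewing a c-factor as a function of the profile. Write $m=|\mathbf C|$.

**Definition 6 (Network Function).** The class $\Phi_{\mathbf C}$ consists of the functions
$$h(\mathbf s)=\mathbb E\prod_{V\in\mathbf C}\varphi_V\big(s_V,(U_e)_{e\ni V}\big),\qquad|\varphi_V|\le1,$$
where the $U_e$ are arbitrary independent variables indexed by the bidirected cliques $e\subseteq\mathbf C$ with $|e|\ge2$.

By Eq. (1), the map $\mathbf s\mapsto Q^{\mathbf s}[\mathbf C](\mathbf v)$ belongs to $\Phi_{\mathbf C}$: merge the confounders that have the same children in $\mathbf C$, and integrate out those that have at most one. Conversely, any network function can be planted in the query while remaining invisible to all non-revealing experiments.

**Lemma 3.** *Let $\mathbf C$ be relevant. There are a constant $\beta\in(0,1]$ and functions $\psi$ and $F_{\mathbf z}$ on $[-1,1]$ such that, for every $\mathbf M$ and every $h\in\Phi_{\mathbf C}$, some family satisfies*
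$$P^{\mathbf s}_{\mathbf z}=F_{\mathbf z}(h(\mathbf s))\quad\text{and}\quad P^{\mathbf s}_{\mathbf x}(\mathbf y|\mathbf w)=\psi(h(\mathbf s))$$
*for all profiles $\mathbf s$ and all interventions $\mathbf z$. Moreover, $F_{\mathbf z}$ is constant unless $\mathbf Z$ reveals $\mathbf C$, and $|\psi(t)-\psi(t')|\ge\beta|t-t'|$.*

The next lemma makes the intuition behind Def. 5 precise.

**Lemma 4.** *Let $H\in\mathbf C$, let the $r_V$ be powers of two, and let $\tau_V:[M_V]\to[r_V]$ be any maps. For every $\sigma:\prod_{V\in\mathbf C}[r_V]\to\{\pm1\}$, the class $\Phi_{\mathbf C}$ contains*
$$h_\sigma(\mathbf s)=3^{-m}\prod_{V\in\mathbf C}r_V^{-d_{\mathbf C}(H,V)/2}\cdot\sigma\big((\tau_V(s_V))_{V\in\mathbf C}\big).$$

Both lemmas are proved in Appendix A.2.

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that, for every open $\mathbf C$ and $\epsilon\le\epsilon_0$,*
$$\mathcal R(\epsilon)\ge c\min\{1,\Gamma_{\mathbf C}(\epsilon)/n_{\mathbf C}\}.$$
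*If $n_{\mathbf C}\le c\,\Gamma_{\mathbf C}(\epsilon)$, then every estimator fails with probability at least $1/4$ on some family, even for uniform $\mu$.*

*Proof.* Let $\lambda=2\cdot3^m/\beta$ and $\epsilon\le1/\lambda$. Take an optimal hub and optimal $r_V$ for $\Gamma_{\mathbf C}(\lambda\epsilon)$, and round each $r_V$ down to a power of two. Let $\tau_V$ be reduction modulo $r_V$. These maps split the profiles into $\Lambda=\prod_V r_V$ nonempty *cells*. By Lemma 2,
$$\Lambda\ge2^{-m}\lambda^{-2}\,\Gamma_{\mathbf C}(\epsilon).$$
If $\Lambda=1$ and some $V\in\mathbf C$ has $M_V\ge2$, use instead the hub $V$, with $r_V=2$ and the other numbers equal to one.

Draw $\sigma$ uniformly and apply Lemma 3 to $h_\sigma$. Since $|h_\sigma|\ge3^{-m}\lambda\epsilon=2\epsilon/\beta$, the two possible values of the query differ by at least $4\epsilon$. The data depend on $\sigma$ only through its values on the cells of the revealing sources. Hence, given that none of these is the target's cell, every estimator fails with probability at least $1/2$. This proves the theorem when $n_{\mathbf C}=0$.

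Otherwise some mechanism of $\mathbf C$ varies, because $\mathbf C$ is open, and so $\Lambda\ge2$. Let $\mu$ put mass $t=\min\{1/\Lambda,1/(2n_{\mathbf C})\}$ on each of $\Lambda-1$ cells, and the rest on the last cell. The failure probability, averaged over $\sigma$, is at least
$$\tfrac12(\Lambda-1)\,t\,(1-t)^{n_{\mathbf C}}\ge\tfrac18\min\{1,\Lambda/(2n_{\mathbf C})\}.$$
For uniform $\mu$, each cell has mass at most $2^m/\Lambda$. The failure probability is then at least $\frac12(1-2^mn_{\mathbf C}/\Lambda)$. □

### 3.2 A Lower Bound for Estimators Based on the Selection Diagram

Mechanisms shared between two sources have no bearing on the g-transportability criterion. For approximate transport, they are indispensable.

**Theorem 3.** *Let $\mathbf C$ be open, and let $\epsilon<\beta$ with $\beta$ as in Lemma 3. If $n_{\mathbf C}\le\frac18\,5^{-m}\prod_{V\in\mathbf C}M_V$, then $\mathcal R^{\rm sel}(\epsilon)\ge1/4$.*

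*Proof.* Let $\mu$ be uniform. Choose $\alpha_V:[M_V]\to\{\pm1\}$ with $|\sum_s\alpha_V(s)|\le1$, and apply Lemma 3 to $h_\pm=\pm\prod_{V\in\mathbf C}\alpha_V(s_V)$. At every profile, the queries in the two families differ by at least $2\beta$.

Condition on $\mathbf s^*$. The observations from different sources are independent, and only those from revealing sources have different laws in the two families. Such a source discloses at most $\Delta^{*,i}$ and the sign $h_\pm(\mathbf s^i)$. Given $\Delta^{*,i}$, this sign has mean $\pm\theta$, where
$$|\theta|\le\prod_{V\in\Delta^{*,i}\cap\mathbf C}\frac2{M_V-1}.$$
Averaging over $\Delta^{*,i}$ gives
$$\mathbb E\theta^2\le\prod_{V\in\mathbf C:\,M_V\ge2}\frac1{M_V}\Big(1+\frac4{M_V-1}\Big)\le\frac{5^m}{\prod_{V\in\mathbf C}M_V}.$$
The Hellinger affinity of one observation is at least $\mathbb E\sqrt{1-\theta^2}\ge1-\mathbb E\theta^2$. The affinity of all observations is therefore at least $7/8$, and their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. The two failure probabilities consequently sum to at least $1/2$. Averaging over $\mathbf s^*$ completes the proof. □

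This order is attained by copying each c-factor from a revealing source that matches the target on $\mathbf C$, as exact transport does. Indeed, since $t(1-t)^{k}\le1/(k+1)$, such a source is missing with probability at most $\prod_{V\in\mathbf C}M_V/(n_{\mathbf C}+1)$.

Lemma 3 also shows why a guarantee cannot cover every target. Fix the profiles, and suppose that no domain revealing a relevant $\mathbf C$ matches the target on $\mathbf C$. The functions $\pm\prod_{V\in\mathbf C}\mathbf 1[s_V=s^*_V]$ then give two families with identical data whose queries differ by at least $2\beta$. With Lemma 1, this recovers the criterion for exact transport. So each unmatched target can be made to deviate by a family tailored to it. The next section shows that a single family cannot do this for too many targets.

## 4 A Near-Optimal Algorithm for Approximate Transportability

A *$\gamma$-cover* of $\Phi_{\mathbf C}$ is a finite set of functions that contains, for each $h\in\Phi_{\mathbf C}$, some $g$ with $\max_{\mathbf s}|g(\mathbf s)-h(\mathbf s)|\le\gamma$. The main step of the upper bound is that no choice of confounders produces much more variety than the construction in Lemma 4.

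**Theorem 4.** *There is a constant $b$ such that, for $0<\gamma\le1/2$, the class $\Phi_{\mathbf C}$ has a $\gamma$-cover $\mathcal N_{\mathbf C}(\gamma)$ with*
$$\log|\mathcal N_{\mathbf C}(\gamma)|=O\big(\Gamma_{\mathbf C}(\gamma)\log^b(\bar M/\gamma)\big).$$

The proof, in Appendix A.3, has two steps. First, every network function is close to a short signed sum of network functions whose confounders have $\tilde O(\gamma^{-2})$ *joint* states. Second, these states must be divided among the disjoint cuts that surround each vertex, which limits the number of parameters that the vertex can use.

Alg. 1 uses the cover to estimate the open c-factors. In it, $L_0\ge1$ is a Lipschitz constant, in the maximum norm, for the right side of Eq. (2) as a function of c-factor values in $[\eta,1]$.

---

**Algorithm 1** ATR, approximate transport of $P^*_{\mathbf x}(\mathbf y|\mathbf w)$.

1: **function** ATR$(\mathbf y,\mathbf x,\mathbf w,\mathcal G,\mathbf M,\epsilon)$

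2: &emsp;$\gamma\leftarrow\epsilon/(3L_0)$.

3: &emsp;**for** each relevant $\mathbf C$ and each $\mathbf v\in\mathfrak X_{\mathbf V}$ **do**

4: &emsp;&emsp;$t^i\leftarrow Q^i[\mathbf C](\mathbf v)$ for every domain $\pi^i$ that reveals $\mathbf C$.

5: &emsp;&emsp;**if** $\mathbf C$ is settled by $\pi^i$ **then** $\hat Q[\mathbf C](\mathbf v)\leftarrow t^i$; **continue**.

6: &emsp;&emsp;$\mathcal N'\leftarrow\{g\in\mathcal N_{\mathbf C}(\gamma):|g(\mathbf s^i)-t^i|\le2\gamma\text{ for every revealing }\pi^i\}$.

7: &emsp;&emsp;$\hat Q[\mathbf C](\mathbf v)\leftarrow$ a median of $(g(\mathbf s^*))_{g\in\mathcal N'}$.

8: &emsp;**return** Eq. (2), evaluated at the values $\hat Q$ clipped to $[\eta,1]$.

---

Line 4 applies Lemma 1(b) within each domain. Unlike exact transport, it uses every revealing source, including those that share no mechanism with the target. Line 6 discards the candidates that contradict some source, and Line 7 takes a vote among the survivors.

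**Theorem 5.** *For $\epsilon\le1/2$, ATR errs by more than $\epsilon$ with probability $O(\rho\log^b(\bar M/\epsilon))$, for every family and every $\mu$.*

*Proof.* We may assume that $\rho<1$. Fix an open $\mathbf C$ and a value $\mathbf v$. Put $h(\mathbf s)=Q^{\mathbf s}[\mathbf C](\mathbf v)$ and $\mathcal N=\mathcal N_{\mathbf C}(\gamma)$. We use only that $|t^i-h(\mathbf s^i)|\le\gamma$. An element within $\gamma$ of $h$ survives Line 6, so $\mathcal N'\ne\emptyset$.

For $g\in\mathcal N$, let $B_g=\{\mathbf s:|g(\mathbf s)-h(\mathbf s)|>3\gamma\}$. If $g$ survives, no revealing source lies in $B_g$. Hence $\xi=\max_{g\in\mathcal N'}\mu(B_g)$ satisfies $\Pr(\xi>t)\le|\mathcal N|e^{-n_{\mathbf C}t}$, and integration gives
$$\mathbb E\xi\le(1+\ln|\mathcal N|)/n_{\mathbf C}.$$
If the median errs by more than $3\gamma$, then $\mathbf s^*\in B_g$ for at least half of the survivors. The survivors are independent of $\mathbf s^*$. By Markov's inequality, this event has probability at most $2\,\mathbb E\xi$.

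Take a union bound over $\mathbf C$ and $\mathbf v$, and apply Thm. 4 and Lemma 2. Outside an event of the stated probability, every estimated c-factor is within $3\gamma$ of the true one. The true values lie in $[\eta,1]$ by (Q1), so clipping does not increase the error. The output is then within $3\gamma L_0=\epsilon$ of the query. □

This completes the proof of Thm. 1. Exact distributions are not needed, because the formulas of Lemma 1(b) are Lipschitz on inputs in $[\eta/2,1]$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2n/\delta))$ samples from each available distribution give all the $t^i$ to within $\gamma$, at an additional failure probability of $\delta$.

The assumption of random profiles can also be removed.

**Corollary 1.** *Let domains from one family arrive in an arbitrary sequence. In each, the query is predicted from its profile and the earlier data, after which experiments revealing all relevant components are disclosed. Let $\epsilon\le\epsilon_0$ and $\Gamma=\max_{\mathbf C\text{ relevant}}\Gamma_{\mathbf C}(\epsilon)$. Then ATR, run without Line 5, errs by more than $\epsilon$ at most $O(\Gamma\log^b(\bar M/\epsilon))$ times. Every method makes $\Omega(\Gamma)$ such errors in expectation on some family and sequence.*

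*Proof.* Each error implies that some median was off by more than $3\gamma$. The disclosed data then remove at least half of the corresponding survivors. Since one element always survives, Thm. 4 gives the upper bound. For the lower bound, present one profile from each cell in the proof of Thm. 2. Each prediction fails with probability at least $1/2$. □

## 5 Conclusions

We determined, up to logarithmic factors, how many heterogeneous domains are needed to predict a conditional causal effect in a new one (Thm. 1, Cor. 1). Hedges decide which studies count, and bidirected distances decide how many are needed. Effects that are not g-transportable can thus be predicted in most domains without parametric assumptions. Doing so requires knowing which mechanisms the sources share with each other, which the selection diagram omits (Thm. 3).

Our results concern a fixed diagram with finite observed state spaces, and the constants can be large. We have not determined the exact power of the logarithm, and ATR is not computationally efficient (Appendix A.4).

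## A Appendices

### A.1 Relationships to Earlier Problems and Techniques

*Transportability.* Kivva, Etesami, and Kiyavash (2023) observed that the counterexamples of Lee et al. are not positive, and proved completeness for conditional queries under positivity. What Lemma 3 adds is a gap $\beta$ that is uniform over all network functions and all numbers of domains. Jalaldoust, Bellot, and Bareinboim (2024) bound non-transportable quantities using pairwise discrepancies, and Felekis et al. (2026) certify intervals under bounded perturbations. These guarantees concern one target. By Sec. 3.2, bounds that hold for every family compatible with the data can remain wide however many unmatched sources are added.

*New combinations.* Unseen combinations of interventions and contexts have been predicted under low-rank or linear models (Agarwal, Shah, and Shen 2020; Ribot, Squires, and Uhler 2024) and under factorizations of the observed density (Bravo-Hermsdorff et al. 2023). We assume neither within a C-component.

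*Tensor completion.* The class $\Phi_{\mathbf C}$ lies in the convex hull of the rank-one sign tensors. That hull is known to be learnable at fixed accuracy from a number of entries linear in $\bar M$ (Srebro and Shraibman 2005; Ghadermarzy, Plan, and Yılmaz 2019). This phenomenon corresponds to the term $k=1$ in Eq. (3) and is insensitive to the graph. The bounds of Khavari and Rabusseau (2021) for tensor networks count parameters, which requires bounded confounders. To our knowledge, the characterization by distances in Lemma 4 and Thm. 4 is new, also as a statement about tensor networks.

*Techniques.* Parity signs on bidirected trees come from the hedge construction (Shpitser and Pearl 2006), and perturbations along connected sets were used by Evans (2018). Lemma 5 combines Maurey's sampling argument (Pisier 1981) with multi-index Monte Carlo (Haji-Ali, Nobile, and Tempone 2016). The constraint in Def. 5 resembles the cost of sending all inputs to one node of a communication network (Chattopadhyay, Radhakrishnan, and Rudra 2014). The steps from covers and sign patterns to risks are standard in learning theory (Blumer et al. 1987; Littlestone 1988; Ehrenfeucht et al. 1989).

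### A.2 Construction of the Hard Families

We prove Lemma 3 in three steps, and then prove Lemma 4. Call a function of $\mathbf v$ *$\mathbf B$-balanced* if it depends only on $Pa(\mathbf B)$ and sums to zero over the values of each sink of $\mathbf B$.

**A base model in which the query is sensitive.** Fix an assignment $\mathbf d^\circ$ to $\mathbf D$ that extends $(\mathbf y,\mathbf w)$, and a second value $v^\bullet\ne v^\circ$ for each $V\in\mathbf D$. Let $J_V$ be the indicator that all parents of $V$ in $\mathbf D$ take their values in $\mathbf d^\circ$. The function
$$\kappa=\prod_{V\in\mathbf C}\big(\mathbf 1[v=v^\circ]-\mathbf 1[v=v^\bullet]\big)J_V$$
is $\mathbf C$-balanced.

Form a DAG from $\mathcal G[\mathbf D]$ by replacing each bidirected edge with a binary confounder and adding a binary parent $S$ of all of $\mathbf C$. Each parametrization of this DAG gives two SCMs for $\mathcal G$, one for each value of $S$. In them, the variables outside $\mathbf D$ are uniform and are ignored by their children. The two SCMs share the values
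$$p_1=\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}\kappa\,Q[\mathbf D\setminus\mathbf C],\qquad q_1=\sum_{\mathbf d\setminus\mathbf w}\kappa\,Q[\mathbf D\setminus\mathbf C].$$

We claim that $p_1$ is a nonzero polynomial in the parameters. Let each $V\in\mathbf D\setminus\mathbf C$ equal $v^\circ$ if $J_V=1$, and $v^\bullet$ otherwise. Consider a term of $p_1$ with $\mathbf d\ne\mathbf d^\circ$, and the last variable in topological order at which they differ. This variable is outside $\mathbf Y\cup\mathbf W$, so it has a child $V\in\mathbf D$. Then $J_V=0$ and $v=v^\circ$, so the term vanishes whether or not $V\in\mathbf C$. Hence $p_1=1$ at these parameters.

For a DAG with given finite state spaces of size at least two, every d-connection is a conditional dependence for almost all parameters (Meek 1995). Since $\mathbf C$ is relevant, the polynomial
$$P(\mathbf y',\mathbf w'|S{=}0)\,P(\mathbf w'|S{=}1)-P(\mathbf y',\mathbf w'|S{=}1)\,P(\mathbf w'|S{=}0)$$
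is nonzero for some $(\mathbf y',\mathbf w')$. By renaming values, it is nonzero for $(\mathbf y,\mathbf w)$.

Choose parameters at which both polynomials are nonzero. Take them close enough to uniform that both SCMs have positive kernels and satisfy $P(\mathbf v)>\eta$. The two SCMs disagree on the query and $p_1\ne0$, so at most one of them satisfies $p_1=q_1P_{\mathbf x}(\mathbf y|\mathbf w)$. Let the *base model*, with kernels $K^0_V$ and c-factors $Q^0$, be one that does not. With $p_0=P^0_{\mathbf x}(\mathbf y,\mathbf w)$ and $q_0=P^0_{\mathbf x}(\mathbf w)$, we have
$$p_1q_0-p_0q_1\ne0. \tag{4}$$

**A perturbation that non-revealing experiments miss.** Let $I(\mathbf T)=1$ if $\mathbf T$ contains $\mathbf C$ and no hedge for $\mathbf C$, and let $I(\mathbf T)=0$ otherwise. Define
$$\dot Q[\mathbf T]=I(\mathbf T)\,\kappa\,Q^0[\mathbf T\setminus\mathbf C].$$
This function depends only on $Pa(\mathbf T)$ and has two further properties.

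(i) *If $R$ is a sink of $\mathbf T$, then $\sum_r\dot Q[\mathbf T]=\dot Q[\mathbf T\setminus\{R\}]$.* If $\mathbf C\not\subseteq\mathbf T$, both sides vanish. If $R\in\mathbf C\subseteq\mathbf T$, they also vanish, because $\kappa$ is balanced and $R\notin Pa(\mathbf T\setminus\mathbf C)$. In the remaining case, no hedge inside $\mathbf T$ contains $R$, so $I(\mathbf T)=I(\mathbf T\setminus\{R\})$. Since $\kappa$ does not depend on $r$, (Q2) applies.

(ii) *If $\mathbf T_1$ is a C-component of $\mathbf T$ containing $\mathbf C$, then $\dot Q[\mathbf T]=\dot Q[\mathbf T_1]\,Q^0[\mathbf T\setminus\mathbf T_1]$.* Hedges are connected, so $I(\mathbf T)=I(\mathbf T_1)$, and (Q3) applies.

Define functions $\kappa_{\mathbf B}$ recursively by
$$\dot Q[\mathbf T]=\sum_{\mathbf B\subseteq\mathbf T}\kappa_{\mathbf B}\,Q^0[\mathbf T\setminus\mathbf B]\qquad(\mathbf T\subseteq\mathbf V). \tag{5}$$

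**Claim.** *Each $\kappa_{\mathbf T}$ is $\mathbf T$-balanced, and it vanishes unless $\mathbf T$ is a connected superset of $\mathbf C$.*

*Proof.* We use induction on $\mathbf T$. Eq. (5) shows directly that $\kappa_{\mathbf T}$ depends only on $Pa(\mathbf T)$ and vanishes if $\mathbf C\not\subseteq\mathbf T$.

Sum Eq. (5) over a sink $R$ of $\mathbf T$. The terms with $R\in\mathbf B\subsetneq\mathbf T$ give zero, because $\kappa_{\mathbf B}$ is balanced and $Q^0[\mathbf T\setminus\mathbf B]$ does not depend on $r$. The terms with $R\notin\mathbf B$ give $\dot Q[\mathbf T\setminus\{R\}]$, by (Q2) and Eq. (5). Comparing with (i) yields $\sum_r\kappa_{\mathbf T}=0$.

Finally, let $\mathbf T\supseteq\mathbf C$ be disconnected, with $\mathbf T_1$ as in (ii). Every $\mathbf B\subsetneq\mathbf T$ with $\kappa_{\mathbf B}\ne0$ lies in $\mathbf T_1$. By (Q3), these terms add up to $\dot Q[\mathbf T_1]\,Q^0[\mathbf T\setminus\mathbf T_1]$. Comparing with (ii) yields $\kappa_{\mathbf T}=0$. □

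**Parametrizations realizing the perturbation.** Given $\mathbf B$, an assignment $\mathbf v'$, and values $v''\ne v'$, put
$$g_V=\big(\mathbf 1[v=v']-\mathbf 1[v=v'']\big)\,\mathbf 1[\mathbf{pa}_V=\mathbf{pa}'_V]\qquad(V\in\mathbf B).$$
In $\prod_{V\in\mathbf B}g_V$, every member of $Pa(\mathbf B)$ other than a sink of $\mathbf B$ is fixed to its primed value by a child's factor. Each sink contributes a difference of two indicators. These products therefore span the $\mathbf B$-balanced functions.

By the Claim, there is thus a finite list of connected sets $\mathbf B_j\supseteq\mathbf C$ and functions $g_{j,V}(v,\mathbf{pa}_V)$ such that
$$\sum_vg_{j,V}=0\qquad\text{and}\qquad\kappa_{\mathbf B}=\sum_{j:\,\mathbf B_j=\mathbf B}\ \prod_{V\in\mathbf B}g_{j,V}.$$
Nothing so far depends on $\mathbf M$ or $h$.

For each $j$, put fresh independent uniform signs on the edges of a bidirected spanning tree of $\mathbf B_j$. Let $\chi_{j,V}$ be the product of the signs at $V$. For $\mathbf A\subseteq\mathbf B_j$, the mean of $\prod_{V\in\mathbf A}\chi_{j,V}$ is one if $\mathbf A\in\{\emptyset,\mathbf B_j\}$. Otherwise it is zero, since some tree edge leaves $\mathbf A$.

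Given $h\in\Phi_{\mathbf C}$, represent it by factors $\varphi_V$ with fresh confounders, and put $\varphi_V=1$ for $V\notin\mathbf C$. Define
$$K_V=K^0_V+\sum_{j:\,V\in\mathbf B_j}\zeta^{1/|\mathbf B_j|}\,g_{j,V}\,\chi_{j,V}\,\varphi_V.$$
For a small constant $\zeta>0$, these are probability kernels for all $h$ and $\mathbf M$.

Expand Eq. (1) and average over the signs. A term survives only if every index $j$ that it uses is used at all vertices of $\mathbf B_j$. Each vertex uses at most one index, and all the $\mathbf B_j$ contain $\mathbf C$. Hence a surviving term uses at most one index. By independence and Eq. (5),
$$Q^{\mathbf s}[\mathbf T]=Q^0[\mathbf T]+\zeta\,h(\mathbf s)\,\dot Q[\mathbf T]\qquad(\mathbf T\subseteq\mathbf V). \tag{6}$$

For small $\zeta$, Eq. (6) gives $P^{\mathbf s}(\mathbf v)\ge\eta$. Taking $\mathbf T=\mathbf V\setminus\mathbf Z$ defines $F_{\mathbf z}$, which is constant unless $\mathbf Z$ reveals $\mathbf C$. Since $\mathbf C$ is a C-component of $\mathbf D$, we have $I(\mathbf D)=1$. The query is therefore $\psi(h(\mathbf s))$, where
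$$\psi(t)=\frac{p_0+\zeta tp_1}{q_0+\zeta tq_1},\qquad\psi(t)-\psi(t')=\frac{\zeta(p_1q_0-p_0q_1)(t-t')}{(q_0+\zeta tq_1)(q_0+\zeta t'q_1)}.$$
Both factors in the last denominator are positive probabilities, as is seen by taking $h$ constant. By Eq. (4), Lemma 3 holds with $\beta=\min\{1,\zeta|p_1q_0-p_0q_1|\}$. □

**Relaying versions to the hub (proof of Lemma 4).** For each $V\in\mathbf C\setminus\{H\}$, fix a shortest bidirected path $V=V_0,\dots,V_d=H$ in $\mathbf C$. Different paths use independent confounders, and each vertex multiplies all the factors assigned to it. Write $a_V=\tau_V(s_V)$. On the path from $V$, put $r=r_V$ and $u_0=a_V$, and identify $[r]$ with a vector space over $\mathbb F_2$.

Suppose that $d$ is even. Put a uniform $u_j\in[r]$ on the $j$-th edge, and assign the factor $(-1)^{u_j\cdot u_{j+1}}$ to $V_j$ for $0\le j<d$. Averaging over $u_1,u_3,\dots,u_{d-1}$ leaves the indicator of $u_0=u_2=\dots=u_d$, an event of probability $r^{-d/2}$. Hence, for any function $g$ evaluated at the hub,
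$$\mathbb E[\text{path factors}\cdot g(u_d)]=r^{-d/2}g(a_V). \tag{7}$$

Suppose that $d$ is odd. Use the same construction on the first $d-1$ edges. On the last edge, put a uniform function $\omega_V:[r]\to\{\pm1\}$, and assign the factor $\omega_V(u_{d-1})$ to $V_{d-1}$. Then
$$\mathbb E[\text{path factors}\cdot g(\omega_V)]=r^{-(d-1)/2}\,\mathbb E[\omega_V(a_V)\,g(\omega_V)]. \tag{8}$$

It remains to define the hub's factor. Let $\mathbf O$ be the set of vertices at odd distance from $H$, and let $\Lambda'=\prod_{V\in\mathbf O}r_V$. The hub substitutes $a_H$ and the last confounder of each even path into the corresponding arguments of $\sigma$. This leaves a sign function $\sigma'$ of $\mathbf a=(a_V)_{V\in\mathbf O}$. We need a function $g$ of $(\omega_V)_{V\in\mathbf O}$ with $|g|\le1$ and
$$\mathbb E\Big[g\prod_{V\in\mathbf O}\omega_V(a_V)\Big]=3^{-m}\Lambda'^{-1/2}\sigma'(\mathbf a)\quad\text{for all }\mathbf a. \tag{9}$$

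Consider any $f=\sum_{\mathbf a}c_{\mathbf a}\prod_{V\in\mathbf O}\omega_V(a_V)$. It is a polynomial of degree at most $m$ in independent uniform signs, so Bonami's inequality gives $\|f\|_4\le3^{m/2}\|f\|_2$ (O'Donnell 2014, Ch. 9). Hölder's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. Together with the Cauchy–Schwarz inequality, these yield
$$\Big|3^{-m}\Lambda'^{-1/2}\sum_{\mathbf a}c_{\mathbf a}\sigma'(\mathbf a)\Big|\le3^{-m}\|f\|_2\le\|f\|_1.$$
By the Hahn–Banach theorem, this linear functional of $f$ is integration against some $g$ with $|g|\le1$. This proves Eq. (9). Using $g$ as the hub's factor, Eqs. (7)–(9) give exactly $h_\sigma$. □

### A.3 Proof of the Covering Theorem

If $m=1$, then $\Phi_{\mathbf C}$ is a cube of dimension $\Gamma_{\mathbf C}(\gamma)$, and Thm. 4 is immediate. Otherwise, let $p\ge1$ be the number of cliques in Def. 6. For $\mathbf N=(N_e)_e$, let $\Phi_{\mathbf C}(\mathbf N)$ be the subclass in which each $U_e$ is uniform on $[N_e]$.

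**Lemma 5.** *Let $q=\max\{2,m\log_2\bar M\}$, and let $L\ge0$ be an integer. There is a list of at most $2^p(L+1)^p$ signs $\varsigma_j$ and vectors $\mathbf N^j$, each with $\prod_eN^j_e\le2^L$, such that every $h\in\Phi_{\mathbf C}$ satisfies*
$$\Big\|h-\sum_j\varsigma_jh_j\Big\|_\infty=O\big(q^{p/2}(L+1)^p\,2^{-L/2}\big)$$
*for some $h_j\in\Phi_{\mathbf C}(\mathbf N^j)$.*

*Proof.* Let $P_e$ be the law of $U_e$. For each $l\ge0$, let $\hat P_{e,l}$ be the empirical measure of $2^l$ fresh draws from $P_e$. Put $\nu_{e,0}=\hat P_{e,0}$, and $\nu_{e,l}=\hat P_{e,l}-\hat P_{e,l-1}$ for $l\ge1$.

Let $g_1,\dots,g_N$ be independent copies of a bounded variable $g$. Symmetrization, Khintchine's inequality, and the triangle inequality in $L^{q/2}$ give
$$\Big\|\sum_i(g_i-\mathbb Eg)\Big\|_q\le2\sqrt q\,\Big\|\sum_ig_i^2\Big\|_{q/2}^{1/2}\le2\sqrt{qN}\,\|g\|_q. \tag{10}$$
It follows that
$$\Big\|\int g\,d\nu_{e,l}\Big\|_q\le5\sqrt q\,2^{-l/2}\|g\|_{L^q(P_e)}$$
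for $l\ge1$. This also holds for $l=0$, by the triangle inequality.

For $\mathbf l=(l_e)_e$, write $|\mathbf l|=\sum_el_e$ and define
$$\delta_{\mathbf l}(\mathbf s)=\int\prod_V\varphi_V(s_V,\cdot)\ d\bigotimes_e\nu_{e,l_e}.$$
Apply the preceding bound to one coordinate at a time, using independence of the samples and Fubini's theorem. Since the integrand is bounded by one,
$$\|\delta_{\mathbf l}(\mathbf s)\|_q\le(5\sqrt q)^p\,2^{-|\mathbf l|/2}.$$

The sum of $\delta_{\mathbf l}(\mathbf s)$ over $\mathbf l\in\{0,\dots,k\}^p$ telescopes to the integral against $\bigotimes_e\hat P_{e,k}$. This converges to $h(\mathbf s)$ in $L^q$ as $k\to\infty$, by replacing one measure at a time and using Eq. (10). The remainder $\mathrm{err}=h-\sum_{|\mathbf l|\le L}\delta_{\mathbf l}$ therefore satisfies
$$\|\mathrm{err}(\mathbf s)\|_q\le(5\sqrt q)^p\sum_{k>L}(k+1)^p2^{-k/2}=O\big(q^{p/2}(L+1)^p2^{-L/2}\big).$$
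There are at most $2^q$ profiles on $\mathbf C$, so $\mathbb E\max_{\mathbf s}|\mathrm{err}(\mathbf s)|\le2\max_{\mathbf s}\|\mathrm{err}(\mathbf s)\|_q$. Fix samples for which the maximum is at most its mean.

Each $\delta_{\mathbf l}$ expands into at most $2^p$ signed integrals against products of empirical measures. Each such integral belongs to some $\Phi_{\mathbf C}(\mathbf N)$ with $\prod_eN_e\le2^{|\mathbf l|}$. The signs and the vectors $\mathbf N$ do not depend on $h$. □

**Lemma 6.** *Let $N=\prod_eN_e$ and $0<\gamma\le1$. The class $\Phi_{\mathbf C}(\mathbf N)$ has a $\gamma$-cover whose cardinality has logarithm $O\big(\Gamma_{\mathbf C}(N^{-1/2})\log(2N/\gamma)\big)$.*

*Proof.* Put $\Gamma=\Gamma_{\mathbf C}(N^{-1/2})$, and write
$$h(\mathbf s)=N^{-1}\sum_{\mathbf u}\prod_V\varphi_V(s_V,\mathbf u_V).$$
For now, allow the tables $\varphi_V$ to have arbitrary real entries. Fix $H\in\mathbf C$, and let $\mathbf s_{-H}$ be the versions of the other vertices of $\mathbf C$. Then
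$$h(\mathbf s)=\sum_{\mathbf u_H}E_H(\mathbf s_{-H},\mathbf u_H)\,\varphi_H(s_H,\mathbf u_H),$$
where the matrix $E_H$ is determined by the other tables.

We first bound the rank of $E_H$. Let $H\in\mathbf A\subseteq\mathbf C$, and let $\partial\mathbf A$ be the set of cliques that meet both $\mathbf A$ and $\mathbf C\setminus\mathbf A$. Once the confounders in $\partial\mathbf A$ are fixed, the sum defining a row of $E_H$ splits into two factors. One is a scalar determined by the versions outside $\mathbf A$. The other is a vector, indexed by $\mathbf u_H$, determined by the versions in $\mathbf A\setminus\{H\}$. These vectors span the rows, so
$$M_H\operatorname{rank}E_H\le\prod_{V\in\mathbf A}M_V\prod_{e\in\partial\mathbf A}N_e.$$

Multiply these inequalities over the balls $\mathbf A_j=\{V:d_{\mathbf C}(H,V)\le j\}$ for $0\le j<k$. A vertex $V$ lies in $(k-d_{\mathbf C}(H,V))_+$ of the balls. A clique belongs to at most one $\partial\mathbf A_j$, because the distances of its vertices from $H$ differ by at most one. Therefore
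$$(M_H\operatorname{rank}E_H)^k\le N\prod_VM_V^{(k-d_{\mathbf C}(H,V))_+}\quad\text{for all }k,$$
and Lemma 2 gives
$$M_H\operatorname{rank}E_H\le\Gamma. \tag{11}$$

Next we make the tables sparse. Among the columns of $E_H$, choose a basis of maximum volume for the column space. By Cramer's rule, every column is a combination of the basis columns with coefficients in $[-1,1]$. If $|\varphi_H|\le1$, we can therefore replace $\varphi_H$ by a table supported on the basis columns, with entries at most $N$ in absolute value. This changes neither $h$ nor any other table.

Do this once for each vertex in turn, starting from tables bounded by one. Eq. (11) applies at every step, since it holds for arbitrary real tables. In the end, each table is specified by at most $\Gamma$ column indices and at most $\Gamma$ entries in $[-N,N]$.

Round the entries toward zero to multiples of $\gamma/(mN^{m-1})$. Each product of $m$ entries changes by at most $\gamma$, and hence so does $h$. The number of possible results is at most $\big((N+1)(2mN^m/\gamma+1)\big)^{m\Gamma}$. □

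*Proof of Theorem 4.* Put $\ell=\log_2(\bar M/\gamma)\ge1$, so that $q=O(\ell)$. Let $L$ be the least integer for which the bound in Lemma 5 is at most $\gamma/2$. Then $L=O(\ell)$ and $2^L=O(\gamma^{-2}\ell^{3p})$. The list in Lemma 5 has $J=O(\ell^p)$ terms.

Cover each $\Phi_{\mathbf C}(\mathbf N^j)$ at radius $\gamma/(2J)$ by Lemma 6. The signed sums of elements of these covers form a $\gamma$-cover of $\Phi_{\mathbf C}$. By Lemma 2 and monotonicity, $\Gamma_{\mathbf C}(2^{-L/2})=O(\ell^{3p}\,\Gamma_{\mathbf C}(\gamma))$. The logarithm of the size of the cover is therefore
$$O\big(J\cdot\Gamma_{\mathbf C}(2^{-L/2})\cdot\ell\big)=O\big(\ell^{4p+1}\,\Gamma_{\mathbf C}(\gamma)\big).\qquad\square$$

### A.4 Runtime Analysis

The rate in Thm. 1 can be evaluated in polynomial time. Relevance is a d-separation test, and the procedure in Lemma 1(b) decides which experiments reveal a component. The capacity requires one breadth-first search per hub, followed by the greedy assignment in Lemma 2.

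ATR itself enumerates a cover, which takes time exponential in the bound of Thm. 4. There is reason to expect a computational obstacle. With $r_V=2$, Lemmas 3 and 4 plant an arbitrary predicate of the hidden bits $\tau_V(s_V)$ in the query. An efficient estimator with the optimal rate for all diagrams would thus predict new outputs of a random local function from nearly linearly many examples. This is conjectured to be infeasible for suitable predicates (see Applebaum and Raykov 2016).
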